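# Local Convergence Rates of the Accelerated Lawson Algorithm

Claude

*Autonomous unpublished manuscript*

**1. Introduction and Background.** The object of this paper is to determine how fast the Lawson algorithm converges, near a nondegenerate best Tchebycheff approximation, when it is accelerated by the deletion rule of Rice and Usow [6, Section 3]. The rule may give geometric convergence, convergence like $k^{-2}$, or only convergence like $k^{-1}$. Which of these occurs depends on how the initial weight is distributed around the extremal points. Section 2 shows that the rule is locally safe, Section 3 establishes the three rates, and Section 4 treats an interval and its grids. The last section contains remarks on the use of the rule.

Lawson [5] obtains the best approximation as a limit of weighted least-squares approximations, multiplying the weight at each step by the modulus of the error. On a finite set the convergence is linear. Cline [2] proved this and related the rate to the ratio of the largest nonextremal error to the maximum error, which is close to 1 on a fine grid. Rice and Usow proposed to discard, every $l$ steps, all points where the error is at most $\sigma^2/M$, where $\sigma$ is the least-squares error and $M$ the maximum error. They report a reduction from over 250 iterations to fewer than 15, but give no analysis.

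Acceleration is also considered in [3]. The papers [8] and [9] study the Lawson algorithm through duality, and [8] replaces it by an interior-point method. In optimal design there are deletion rules which provably retain every optimal point and so reduce the cost of a step [4], [7]. We know of no earlier result on the safety of the Rice–Usow rule or on the order of convergence it produces. Our argument leads to the repeated truncation of a distribution at a multiple of its mean. A related idea underlies the mean value and level set method of global optimization [1].

Let $X$ be a compact metric space, $f$ a real Lipschitz function, and $V$ an $n$-dimensional space of real Lipschitz functions on $X$. The elements of $f-V$ are called *errors*, and $\|\cdot\|$ is the maximum norm on $X$. A *weight* is a probability measure. We are given a weight $\mu$, carried by a set $Y$. Except for the grids of Section 4, $Y=X$.

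*The Accelerated Algorithm.* Fix $\theta>0$ and integers $l\ge2$, $K\ge1$. Start with

$$dw_K=\text{const}\cdot|e_1e_2\cdots e_{K-1}|\,d\mu, \tag{1}$$

where the $e_i$ are errors, for example those of $K-1$ ordinary Lawson steps. For $k\ge K$ proceed as follows.

a. $e_k$ is the error of the best $L_2(w_k)$ approximation, $\sigma_k$ is its $L_2(w_k)$ norm, and $M_k=\max_Y|e_k|$.

b. $dw_{k+1}=\text{const}\cdot\chi_k|e_k|\,dw_k$.

c. At the *tests* $k=K,K+l,K+2l,\dots$, $\chi_k$ is the indicator of the set where $|e_k|>\sigma_k(\sigma_k/M_k)^\theta$. At other steps $\chi_k=1$.

The rule of Rice and Usow is $\theta=1$. The best maximum error on $Y$ lies between $\sigma_k$ and $M_k$, so we measure progress by the computable gap

$$\Delta_k=M_k-\sigma_k .$$

Let $e^*$ be the error of a best approximation on $X$, scaled so that $\|e^*\|=1$. Put $t=1-|e^*|$ and $s=\operatorname{sgn}e^*$. Throughout we assume:

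**(H1)** The extremal set $Z=\{t=0\}$ consists of $n+1$ points $z_0,\dots,z_n$, and $\operatorname{dist}(x,Z)^2\le Ct(x)$. No nonzero $v\in V$ vanishes on $Z$. With $s_j=s(z_j)$, there are $\lambda_j>0$ such that $\sum\lambda_j=1$ and $\sum\lambda_js_jv(z_j)=0$ for all $v\in V$.

For a Tchebycheff set, the last two sentences follow from the first. We also assume that no factor in (1) vanishes at a point of $Z$.

Choose small disjoint balls $U_j$ about the $z_j$, with $s_je^*\ge\frac12$ on $U_j$, and put $U_j(\tau)=U_j\cap\{t\le\tau\}$. The rates are expressed through the following conditions as $\tau\to0$.

**(H2)** $\mu(U_j(\tau))\sim\gamma_j\tau^{a_j}$, where $\gamma_j,a_j>0$. We put $a=\max a_j$.

**(H3)** The relative error in (H2) is $O(\sqrt\tau)$, and $\int_{U_j(\tau)}(v-v(z_j))\,d\mu=O(\tau^{a_j+1}\|v\|)$ for $v\in V$.

Suppose that (H2) holds and the tests begin from a sufficiently good weight. Lemma 5 gives two ways to obtain one. Theorem 1 shows that, along the tests, $\Delta_k$ decreases geometrically if $\theta a<1$, like $k^{-2}$ if $\theta a=1$ and (H3) holds, and like $k^{-1}$ if $\theta a>1$.

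Consider in particular $\theta=1$ and a $C^3$ problem on $[-1,1]$, with at least one extremal endpoint and with $e^*$ of nonzero slope at each such endpoint. From a good start, Theorems 2 and 3 give:

| Distribution of points | On the interval | Steps to reach $\Delta_k\le Am^{-2}$ on $m+1$ points ($A$ large) |
|---|---|---|
| Tchebycheff | $\Delta_{k+l}/\Delta_k\to2/3$ | $2l\log m/\log(3/2)+O(1)$ |
| Uniform | $\Delta_k\sim6l/k^2$ | of exact order $m^{1/3}$ |

The constants $2/3$ and $6l$ do not depend on $f$, $V$ or $n$. With any $\theta<1$, the uniform grid also needs only $O(\log m)$ steps.

**2. The Effect of the Tests.** This section contains four lemmas. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants. In the first three lemmas they depend only on $X,f,V,\theta$ and the number $\kappa$ below.

By (H1), every error satisfies

$$\sum\lambda_js_je(z_j)=1. \tag{2}$$

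The map $v\mapsto(s_jv(z_j))_j$ is an isomorphism of $V$ onto the hyperplane orthogonal to $(\lambda_j)$. Hence

$$\Big|\sum\beta_js_jv(z_j)\Big|\le\eta\|v\|\ \text{ for all }v\in V\quad\text{implies}\quad\beta_j=\lambda_j\sum\beta_i+O(\eta). \tag{3}$$

To see this, take $s_jv(z_j)=1-\lambda_j$ and $s_iv(z_i)=-\lambda_j$ for $i\ne j$.

Let $B_h=\{\operatorname{dist}(x,Z)\le h\}$. For a weight $w$, let $\pi_j=w(U_j)$, let $\langle\cdot\rangle_j$ be the $w$-mean over $U_j$, and put

$$\delta_j=\langle t\rangle_j,\qquad\delta=\max\delta_j,\qquad\bar\delta=\sum\lambda_j\delta_j,\qquad b(w)=\sup_{v\in V,\ \|v\|\le1}\Big|\int sv\,dw\Big| .$$

Write the least-squares error as $e=e^*-q$ with $q\in V$. The normal equations are

$$\int(st+q)v\,dw=\int sv\,dw,\qquad v\in V.$$

If $h$ is small and the masses $w(U_j\cap B_h)$ are bounded below, then $\int v^2dw\ge c\|v\|^2$. In that case $q$ is unique, and the choice $v=q$ gives

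$$\|q\|\le C\Big(b(w)+\int t\,dw\Big). \tag{4}$$

LEMMA 1. *Let $\kappa>0$ and let $h$ be sufficiently small. If $w$ is carried by $B_h$ and all $\pi_j\ge\kappa$, then $\|e\|\le C$ and $se\ge c$ on $B_h$. The weight $w'$ proportional to $|e|w$ has $b(w')=0$ and $w'(U_j)=\lambda_j+O(h)$.*

*Proof.* The bound on $e$ follows from (4). From $\int ev\,dw=0$ and (3) we obtain $\pi_js_je(z_j)=\gamma\lambda_j+O(h)$ for some $\gamma$. By (2), $\gamma\sum\lambda_j^2/\pi_j=1+O(h)$, so $\gamma\ge\kappa/2$. Thus $se\ge c$ on $B_h$. It follows that $\int sv|e|\,dw=\int ev\,dw=0$, that is, $b(w')=0$. Another application of (3) gives the masses of $w'$. ∎

We call $w$ *$h$-regular* if

$$\int t\,dw\le h^2\qquad\text{and}\qquad w(X\setminus B_h)+b(w)\le h\int t\,dw .$$

Let $\epsilon\ge0$ be such that every $U_j(\epsilon)$ meets $Y$. When $Y=X$ we take $\epsilon=0$.

LEMMA 2. *Let $h$ be small, $w$ be $h$-regular, and $\epsilon\le h^2$. Then $\pi_j=\lambda_j+O(h)$, $\delta=O(h^2)$, $\|q\|=O(\delta)$, and*

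$$|e(z_j)|=1+\delta_j-\bar\delta+O(h\delta),\quad\sigma=1-\bar\delta+O(h\delta),\quad M=1+\delta-\bar\delta+O(h\delta+\epsilon). \tag{5}$$

*Consequently, with $T_j=|e(z_j)|-\sigma(\sigma/M)^\theta$,*

$$\Delta=\delta+O(h\delta+\epsilon),\qquad T_j=\delta_j+\theta\delta+O(h\delta+\epsilon). \tag{6}$$

*Proof.* The estimate of $\pi_j$ follows from (3). It gives $\int t\,dw=\bar\delta+O(h\delta)\asymp\delta$, and then (4) gives $\|q\|=O(\delta)$.

In the normal equations discard $X\setminus B_h$, replace $q$ and $v$ by their values at the $z_j$, and replace $\pi_j$ by $\lambda_j$. The result is

$$\sum\lambda_j\big(\delta_j+s_jq(z_j)\big)s_jv(z_j)=O(h\delta\|v\|).$$

Since $\sum\lambda_js_jq(z_j)=0$, (3) yields $\delta_j+s_jq(z_j)=\bar\delta+O(h\delta)$. This is the first formula in (5). The second follows from $\sigma^2=\int(1-t)^2dw-\int q^2dw$ and $\int t^2dw=O(h\delta)$.

A point of $Y$ where $|e|=M$ has $t=O(\delta+\epsilon)$ and so lies in some $U_j$. At every point of $U_j$ with $t=O(\delta+\epsilon)$ we have $|e|=|e(z_j)|-t+O(h\delta)$. Since each $U_j(\epsilon)$ meets $Y$, it follows that $M=\max|e(z_j)|+O(h\delta+\epsilon)$. This proves (5), and (6) follows by expansion. ∎

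For a step $k>K$, let $R$ be the set of points of $X$ which have passed all the tests before step $k$. Let $D_j$ be the least value of $T_j$ at those tests, and put

$$D=\max D_j,\qquad\Lambda=\log(1/D).$$

The dependence on $k$ is usually suppressed.

LEMMA 3. *There are $h_0,\kappa,A_0>0$ with the following property. Let $w_K$ be $h_0$-regular, let $\epsilon\le h_0^2$, and suppose that $\delta>A_0\epsilon$ at every test before step $k$. Then each $D_j$ is comparable to the least $\delta$ at those tests, $R\subset\bigcup U_j$, and*

$$U_j\big(D_j(1-C\sqrt D)\big)\subset R\cap U_j\subset U_j\big(D_j(1+C\sqrt D)\big). \tag{7}$$

*In particular $Z\subset R$. The weight $w_k$ satisfies the hypotheses of Lemma 1. If $k$ is a test, then $b(w_k)=0$ and Lemma 2 applies with $h=C\sqrt D$.*

*Proof.* Consider a test to which Lemma 2 applies, with $h$ and $\epsilon/\delta$ small. Then $T_j\asymp\delta$. All points outside the $U_j$ are deleted, and $x\in U_j$ passes exactly when

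$$t(x)+s_j\big(q(x)-q(z_j)\big)<T_j. \tag{8}$$

The second term is $O(\delta\sqrt{t(x)})$. Hence the points of $U_j$ which pass form a set lying between the two sets $U_j(T_j(1\mp C\sqrt{T_j}))$.

By (6), this set contains $U_j((1+\theta/2)\delta_j)$. By Markov's inequality it carries at least the fraction $\theta/(2+\theta)$ of the mass of $U_j$. On it $|e|=1+O(\delta)$. The next weight therefore has all its masses $\pi_j$ at least

$$\kappa=\frac{\theta\min\lambda_j}{2(2+\theta)} ,$$

and it is carried by $B_{C\sqrt\delta}$.

Lemma 1 now applies at each step up to the next test. Since $l\ge2$, the weight at that test has $b=0$. Intersecting the sets which passed the earlier tests gives (7), because $T(1-C\sqrt T)$ increases for small $T$. Thus the weight is $h$-regular with $h=C\sqrt D$, and $\epsilon\le h^2$. Finally $D\le Ch_0^2$ from the first test on, so the argument continues by induction if $h_0$ is small. ∎

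On $U_j$, the weight $w_k$ is proportional to the restriction of $g_j\mu$ to $R$, where

$$g_j(x)=\prod_{i<k}\big|e_i(x)/e_i(z_j)\big| .$$

The factors which come just after a test need not be close to $|e^*|$, since a test can remove a fixed fraction of the mass. The next lemma controls their combined effect. From now on constants may also depend on $l$, on $K$, on the constants in the hypotheses on $\mu$, and on bounds for $\|e_i\|$ and $1/|e_i(z_j)|$ with $i<K$.

LEMMA 4. *Let the hypotheses of Lemma 3 hold, with $h_0$ sufficiently small in terms of $X,f,V,\theta$. Suppose that $\mu(U_j(\tau))\ge c\tau^a$ for $\epsilon\le\tau\le1$, and that $\epsilon k^2$ is sufficiently small. Then $kD\le C\Lambda$, so that $D$ is small when $k$ is large. For large $k$ there are $v_j\in V$ with $\|v_j\|\le C\Lambda$ such that*

$$\log g_j=-kt+v_j-v_j(z_j)+O(\Lambda D)\qquad\text{on }U_j(2D). \tag{9}$$

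*Proof.* Put $q_i=e^*-e_i$ and

$$I(k)=\prod_j\int_{R\cap U_j}g_j\,d\mu .$$

For $K<i<k$, let $\delta(i)$ be the value of $\delta$ at step $i$, and let $r_i=\sum_j\langle1-\chi_i\rangle_j$, the means being taken with $w_i$.

Step $i$ multiplies the $j$th factor of $I$ by $\langle\chi_i|e_i|\rangle_j/|e_i(z_j)|$. On the part of $U_j$ which carries $w_i$, Lemma 1 gives $|e_i|\asymp1$ and $|e_i|=|e_i(z_j)|-t+O(h_0\|q_i\|)$. Therefore

$$\log\frac{I(i+1)}{I(i)}\le-c\big(\delta(i)+r_i\big)+Ch_0\|q_i\| .$$

Also $\int sv\chi_i|e_i|\,dw_i=-\int(1-\chi_i)e_iv\,dw_i$, so $b(w_{i+1})\le Cr_i$. By (4),

$$\|q_{i+1}\|\le C\big(\delta(i+1)+r_i\big).$$

The constants in these two inequalities depend only on $X,f,V,\theta$. For small $h_0$ we may sum the first and use the second to absorb the terms $h_0\|q_i\|$. Since $I(K+1)$ and $\|q_{K+1}\|$ are bounded, we obtain

$$\sum_{K<i<k}\big(\delta(i)+r_i\big)\le C+C\log\frac1{I(k)} .$$

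Now let $\tau=\min(\frac12\min_jD_j,\ c_1k^{-2})$ with $c_1$ small. Then $\tau\ge\epsilon$ if $A_0$ is large and $\epsilon k^2\le c_1$. Each factor of $g_j$ is $1+O(\operatorname{dist}(x,z_j))$, so $g_j\ge\frac12$ on $U_j(\tau)$. This set lies in $R$, and hence $I(k)\ge c\tau^{a(n+1)}$. Since $\delta(i)\ge cD$ at every test before $k$, we conclude that

$$kD+\sum_{i<k}\|q_i\|\le C\log(k/D).$$

In particular $kD\le C\sqrt{k/D}$. Thus $k\le CD^{-3}$, and the right side above is at most $C\Lambda$.

For $x\in U_j(2D)$ write $e_i(x)/e_i(z_j)=1+u_i$, where

$$u_i=-\frac{t(x)}{s_je_i(z_j)}-\frac{q_i(x)-q_i(z_j)}{e_i(z_j)}=O\big(D+\sqrt D\,\|q_i\|\big).$$

We have $1/(s_je_i(z_j))=1+O(\|q_i\|)$ and $\sum u_i^2\le C(kD^2+\Lambda D)\le C\Lambda D$. Summing $\log(1+u_i)$ gives (9), with $v_j=-\sum_{i<k}q_i/e_i(z_j)$. ∎

**3. The Three Rates of Convergence.** In this section $Y=X$ and (H2) holds. Then $\mu$ charges every neighborhood of $z_j$ but not $z_j$ itself. It follows inductively that $\delta>0$ at every test, so Lemmas 3 and 4 apply for all $k$ once $w_K$ is $h_0$-regular. We first show that such a start is available.

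LEMMA 5. *Let the errors in (1) be chosen in one of the following ways.*

(a) *They are the errors of the ordinary Lawson algorithm started from $\mu$. Here we assume that these converge to $e^*$ and that none vanishes at a point of $Z$.*

(b) *They all equal the error of the best $L_K(\mu)$ approximation.*

*Then for each $h>0$ and all large $K$, the weight $w_K$ is $h$-regular and no factor in (1) vanishes at a point of $Z$.*

*Proof.* In case (b) the errors tend to $e^*$ as $K\to\infty$, by Pólya's classical argument. They are bounded, because the $L_1(\mu)$ norm is a norm on $V$. Any limit has modulus at most 1 on the support of $\mu$, which contains $Z$. By (2), that limit is $e^*$.

Fix $\tau>0$. By (H2) we can choose $0<\tau_1<\tau_2<\tau$ so that $S=U_0(\tau_2)\setminus U_0(\tau_1)$ has positive measure, with $\tau_2$ so small that the factors in (1) are bounded away from zero on $S$. In both cases the supremum of the product in (1) on $\{t\ge\tau\}$, divided by its infimum on $S$, tends to zero. Hence

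$$w_K\{t\ge\tau\}=o(w_K(S))=o\Big(\int t\,dw_K\Big).$$

As $\tau$ is arbitrary, $\int t\,dw_K\to0$ and $w_K(X\setminus B_h)=o(\int t\,dw_K)$. In both cases we also have $\int v\operatorname{sgn}e_{K-1}\,dw_K=0$ for $v\in V$. Therefore $b(w_K)\le2w_K\{t\ge\frac12\}$ for large $K$. ∎

Choice (b) requires no convergence assumption. On a finite set it amounts to the $L_p$ algorithm of [6] with $p=K$, followed by one Lawson step. The cost of this initial fit is not included in our step counts.

Define

$$F_a(u)=\int_0^1y^ae^{-uy}\,dy\Big/\int_0^1y^{a-1}e^{-uy}\,dy .$$

This mean increases strictly with $a$. Its derivative in $u$ is minus a variance, and it decreases from $a/(1+a)$ to 0 as $u$ runs from 0 to $\infty$. The product $uF_a(u)$ increases with $u$, being the mean of the density $y^{a-1}e^{-y}$ restricted to $[0,u]$.

LEMMA 6. *If $w_K$ is $h_0$-regular, then $\delta_j=(1+o(1))D_jF_{a_j}(kD_j)$ as $k\to\infty$. Under (H3) the term $o(1)$ is $O(\sqrt D)$.*

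*Proof.* Let $G(\tau)=\tau^pe^{-k\tau}$ with $p=0$ or $1$. Let $\Phi(\tau)=\mu(U_j(\tau))$ and $T=D_j(1\pm C\sqrt D)$. Then

$$\int_{U_j(T)}G(t)\,d\mu=G(T)\Phi(T)-\int_0^TG'\Phi\,d\tau. \tag{10}$$

Both $\int_0^TG\tau^{a_j-1}d\tau$ and $G(T)T^{a_j}+\int_0^T|G'|\tau^{a_j}d\tau$ are comparable to $\min(T,1/k)^{a_j+p}$. Replacing $\Phi$ by $\gamma_j\tau^{a_j}$ in (10) therefore causes a relative error $o(1)$, which is $O(\sqrt D)$ under (H3). Replacing $T$ by $D_j$ then causes a relative error $O(\sqrt D)$.

By (9),

$$g_j=e^{-kt}\big(1+v_j-v_j(z_j)+O(\Lambda^2D)\big).$$

Here $v_j-v_j(z_j)=O(\Lambda\sqrt D)=o(1)$. Under (H3), formula (10) for the signed measure $(v_j-v_j(z_j))\mu$ shows that the relative contribution of this term is only $O(\Lambda D)$. Finally, by (7), $\int_{R\cap U_j}t^pg_j\,d\mu$ lies between the integrals over the two sets $U_j(T)$. Dividing the case $p=1$ by the case $p=0$ gives the lemma. ∎

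THEOREM 1. *Assume (H1) and (H2), let $\theta>0$ and $l\ge2$, and let $w_K$ be $h_0$-regular. Then no extremal point is ever deleted. As $k\to\infty$ through the tests, $\|e_k-e^*\|=O(\Delta_k)$, and the following hold.*

1. *If $\theta a<1$, then $\Delta_{k+l}/\Delta_k\to(1+\theta)a/(1+a)<1$.*
2. *If $\theta a=1$ and (H3) holds, then $\Delta_k\asymp k^{-2}$.*
3. *If $\theta a>1$, then $k\Delta_k\to u/(1+\theta)$, where $u$ is the positive root of $(1+\theta)F_a(u)=1$.*

*In each of these cases, if the $a_j$ are not all equal, then also $M_k-1\asymp\Delta_k$.*

*Proof.* Lemmas 2–4 give $Z\subset R$, $\Delta_k\sim\delta$ and $\|e_k-e^*\|=O(\delta)$. A superscript $+$ will denote the value at the next test, so that $D_j^+=\min(D_j,T_j)$. Write $F=F_a$, and let $D_*$ be $D_j$ for one fixed $j$ with $a_j=a$. By (6) and Lemma 6,

$$(1-\eta)D_*F(kD_*)\le\delta\le(1+\eta)DF(kD), \tag{11}$$

$$D^+\le D\min\{1,\ (1+\eta)(1+\theta)F(kD)\}, \tag{12}$$

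$$D_*^+\ge D_*\min\{1,\ (1-\eta)(1+\theta)F(kD_*)\}. \tag{13}$$

Here $\eta\to0$, and $\eta=O(\sqrt D)$ under (H3).

*The case $\theta a>1$.* Fix a small $\xi>0$ and let $k$ be large. While $kD>u+\xi$, (12) reduces $kD$ by a fixed factor at each test. At any test $kD$ grows by at most the factor $1+l/k$. Hence $\limsup kD\le u$.

While $kD_*<u-\xi$, (13) leaves $D_*$ unchanged, so this inequality cannot persist. Once $kD_*\ge u-\xi$, (13) and the monotonicity of $yF(y)$ give $kD_*^+\ge u-\xi$. Hence $\liminf kD_*\ge u$. Since $D_*\le D$, (11) gives $k\delta\to uF(u)=u/(1+\theta)$.

*The case $\theta a=1$.* Now

$$1-Cy\le(1+\theta)F(y)\le1-c\min(y,1),\qquad y\ge0.$$

Let $L$ be a large constant. If $k$ is large and $k\sqrt D\ge L$, then $\eta$ is small compared with $\min(kD,1)$, and (12) gives $D^+\le D(1-c\min(kD,1))$. Thus $D^{-1/2}$ increases by at least $c\min(k\sqrt D,D^{-1/2})\ge1$. At all other late tests $D^{-1/2}>k/L$. Since $D$ never increases, $D\le Ck^{-2}$.

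As $D_*\asymp D$, it follows that $kD_*\le C\sqrt{D_*}$. Then (13) gives $D_*^+\ge D_*(1-C\sqrt{D_*})$, so $D_*^{-1/2}$ has bounded increments. Hence $D_*\ge ck^{-2}$, and (11) gives $\delta\asymp k^{-2}$.

*The case $\theta a<1$.* By (12), $D$ decreases geometrically, so $kD\to0$. The rest of the argument uses only this fact and $\theta a\le1$, and so applies in the preceding case too. By Lemma 6 and (6),

$$\delta_j^+\sim\min\Big\{\delta_j,\ \frac{a_j}{1+a_j}(\delta_j+\theta\delta)\Big\}.$$

Put $\rho=(1+\theta)a/(1+a)\le1$. Let $P$ be the largest $\delta_j$ with $a_j=a$, and $Q$ the largest with $a_j<a$, or $Q=0$ if there is none. For some $\rho'<\rho$,

$$P^+\ge(\rho-o(1))P,\qquad Q^+\le\rho'\max(P,Q)$$

at all late tests. Therefore $Q^+/P^+\le\beta\max(1,Q/P)$ with a fixed $\beta<1$, and eventually

$$Q\le\beta P,\qquad\delta=P. \tag{14}$$

Since also $\delta^+\le(\rho+o(1))\delta$, we obtain $\delta^+/\delta\to\rho$.

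Finally suppose that some $a_j<a$. Then $\limsup\delta_j/\delta<1$. This follows from (14) in cases 1 and 2, and from $\limsup k\delta_j\le uF_{a_j}(u)<uF(u)$ in case 3. Thus $\delta-\bar\delta\asymp\delta$, and (5) gives $M_k-1\asymp\Delta_k$. ∎

**4. The Interval and Its Grids.** Throughout this section $X=[-1,1]$, the function $f$ and the elements of $V$ are of class $C^3$, (H1) holds, and $e^*$ has nonzero slope at each extremal endpoint. By (H1), $t''>0$ at the interior extremal points. We take the $U_j$ and $h_0$ so small that at every test $|e_k|$ is strictly concave or strictly monotone on each $U_j$.

We consider the uniform weight $dx/2$ and the Tchebycheff weight $dx/(\pi\sqrt{1-x^2})$. At an interior point, $U_j(\tau)$ is an interval with ends $z_j\pm c_j\sqrt\tau+O(\tau)$. At an endpoint it has length $c_j\tau+O(\tau^2)$. Both weights therefore satisfy (H2) and (H3). All the exponents are $a_j=\frac12$, except that $a_j=1$ at an endpoint for the uniform weight.

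The corresponding grids are

$$Y=\{-1+2i/m\}\quad\text{and}\quad Y=\{\cos(i\pi/m)\},\qquad i=0,\dots,m,$$

with equal masses. For these we may take $\epsilon=Cm^{-2}$, and the lower bound on $\mu$ in Lemma 4 holds with $a=1$, uniformly in $m$. The symbols $e^*$, $t$ and $Z$ still refer to the whole interval.

At an endpoint the second term of (8) is $O(\delta t)$. Together with (9), this shows that

$$R\cap U_j\text{ is an interval on which }t\text{ runs from }0\text{ to }D_j+O(D^2),\qquad g_j=e^{-kt}\big(1+O(\Lambda D)\big). \tag{15}$$

LEMMA 7. *Let $\theta=1$, let $\mu$ be uniform on the interval or on the uniform grid, and let the hypotheses of Lemma 4 hold. Consider a test with $k$ large and $kD\le1$. On the grid suppose also that $D\ge c/m$. Then*

$$T_j=\delta_j+\delta+O(\Lambda D^2).$$

*Proof.* Put $y=x-z_j$. We claim that

$$\langle y\rangle_j=O(\Lambda D),\qquad\langle ty\rangle_j=O(\Lambda D^2). \tag{16}$$

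At an endpoint this is clear, since $y=O(D)$ on $R\cap U_j$.

At an interior point $t=\omega y^2+O(|y|^3)$ with $\omega>0$. By (7), $R\cap U_j$ differs from a symmetric interval of length $\asymp\sqrt D$ by pieces of length $O(D)$. By (9), $g_j=e^{-k\omega y^2}(1+O(\Lambda\sqrt D))\asymp1$ there. The odd functions $ye^{-k\omega y^2}$ and $y^3e^{-k\omega y^2}$ integrate to zero over the symmetric interval. This proves (16) for the continuous weight. Replacing the integrals by grid sums changes the two means by $O(1/m)$ and $O(D/m)$, which (16) allows.

We now repeat the proof of Lemma 2, using $b(w_k)=0$, Taylor's formula and (16). First $\pi_j=\lambda_j+O(\Lambda D)$. Next, for $\|v\|\le1$,

$$\langle tv\rangle_j=\delta_jv(z_j)+O(\Lambda D^2),\qquad\langle qv\rangle_j=q(z_j)v(z_j)+O(\Lambda D^2).$$

Hence the first two formulas of (5) hold with error $O(\Lambda D^2)$.

On $U_j$ we have $|e|-|e(z_j)|\le-cy^2+CD|y|\le CD^2$. At the grid point nearest $z_j$, this difference is $O(m^{-2}+D/m)=O(D^2)$. Thus $M=\max|e(z_j)|+O(D^2)$, and the lemma follows. ∎

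THEOREM 2. *Under the assumptions of this section, let $Y=[-1,1]$, $\theta=1$, $l\ge2$, and let $w_K$ be $h_0$-regular. Let $k\to\infty$ through the tests. For the Tchebycheff weight, and for the uniform weight if no endpoint is extremal,*

$$\Delta_{k+l}/\Delta_k\to2/3 .$$

*For the uniform weight with an extremal endpoint,*

$$k^2\Delta_k\to6l .$$

*Proof.* The first assertion is Theorem 1 with $a=\frac12$. In the second, $a=1$ and $D\asymp k^{-2}$, so $\Lambda D^2=o(kD^2)$. Since $F_1(u)=\frac12-\frac u{12}+O(u^2)$, (15) gives at an extremal endpoint

$$2\delta_j=D_j-\tfrac16kD_j^2+o(kD^2).$$

Let $H$ be the largest $D_j$ belonging to an endpoint. By (14), $\delta$ is eventually attained at an endpoint, so $2\delta=H-\frac16kH^2+o(kH^2)$. By Lemma 7, $T_j\le2\delta+o(kH^2)$ for all $j$, with equality for an endpoint at which $D_j=H$. Therefore

$$H^+=H-\big(\tfrac16+o(1)\big)kH^2,\qquad\frac1{H^+}-\frac1H\sim\frac k6 .$$

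Summation over the tests gives $H\sim12l/k^2$. Finally $\Delta_k\sim\delta\sim H/2$. ∎

We turn to the grids. Fix one of the starts of Lemma 5 for the corresponding continuous weight, with $K$ so large that $w_K$ is $(h_0/4)$-regular. On each grid use the same method of starting and the same $K$.

THEOREM 3. *Under the assumptions of this section, with this start and $l\ge2$, let $A$ be a sufficiently large constant. Let $N$ be the first test at which $\Delta_N\le Am^{-2}$. As $m\to\infty$, the following hold.*

1. *If $\theta=1$, then on the Tchebycheff grid*
$$N=\frac{2l\log m}{\log(3/2)}+O(1).$$
*The same is true on the uniform grid if no endpoint is extremal.*
2. *If $\theta=1$ and an endpoint is extremal, then $N\asymp m^{1/3}$ on the uniform grid.*
3. *If $0<\theta<1$, then $N=O(\log m)$ on both grids.*

*In each case $\|e_N-e^*\|=O(m^{-2})$.*

*Proof.* The grid measures converge weakly to the continuous weight. The initial fits minimize convex functions which converge locally uniformly to functions with unique minimizers, so the factors in (1) converge too. Hence the grid weight $w_K$ is $h_0$-regular for large $m$, and the constants of Lemma 4 are uniform in $m$. The sets which pass a test have finite boundaries. By induction, for each fixed $k$ the quantities $e_k,\delta_j,D_j,\Delta_k$ tend to those of the continuous algorithm. In particular $N\to\infty$.

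At the tests before $N$, (6) gives $\delta\ge Am^{-2}/4>A_0\epsilon$. Thus Lemmas 3 and 4 apply for $k\le\min(N,\sqrt m)$, and $D\ge cAm^{-2}$ there. We work in this range. The upper bounds below show that $N<\sqrt m$, and the last assertion then follows from Lemma 2.

If $a_j=\frac12$, then on the grid $\mu(U_j(\tau))=\gamma_j\sqrt\tau(1+O(\sqrt\tau))+O(1/m)$. Inserting this in (10) and using (9), we find

$$\delta_j=D_jF_{1/2}(kD_j)(1+O(\eta)),\qquad\eta=\Lambda\sqrt D+(m^2D)^{-1/2}+m^{-1/2}. \tag{17}$$

Choose $A$ and a test $k_1$ so large that $\eta$ is small for $k\ge k_1$ and large $m$. If $\theta\le1$ and $\delta$ is attained at an index with $a_j=\frac12$, then (6) and (17) give

$$D^+\le\tfrac34D. \tag{18}$$

*Proof of 1.* Here (18) holds at every test from $k_1$ on, so $N=O(\log m)$. More precisely,

$$D^+=\big(\tfrac23+O(\eta+kD)\big)D .$$

The sum of $\eta+kD$ over these tests is bounded independently of $m$. Indeed, $\Lambda\sqrt D$ and $kD$ have geometrically decreasing bounds, the terms $(m^2D)^{-1/2}$ increase geometrically to a bounded last term, and there are only $O(\log m)$ terms $m^{-1/2}$. Hence $D\asymp(2/3)^{k/l}$ up to $k=N$. At that test $cm^{-2}\le D\le C\delta\le Cm^{-2}$, which gives the formula for $N$.

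*The endpoints of the uniform grid.* At an extremal endpoint $z_j$, the surviving grid points are the $\nu_j+1$ nearest ones. Let $H_j\asymp\nu_j/m$ be the largest value of $t$ among them. By (15), $H_j\le D_j+O(D^2)$.

Suppose $\nu_j\ge1$. The next grid point has been deleted, so $H_j\asymp D\ge c/m$ and $\epsilon=O(D^2)$. At the $i$th surviving point $t=H_j(i/\nu_j)(1+O(D))$. Since $kD^2\le C\Lambda D$, (15) gives

$$2\delta_j=H_j(1-\psi_j)(1+O(\Lambda D)),\qquad\psi_j\asymp\min(kH_j,1). \tag{19}$$

Here $(1-\psi_j)/2$ is the mean of $i/\nu_j$, $0\le i\le\nu_j$, with masses $e^{-ui/\nu_j}$ and $u=kH_j$. The estimate of $\psi_j$ holds because this mean equals $\frac12$ at $u=0$ and its derivative is minus the variance. For $u\le1$ the variance lies between $c$ and $\frac14$, uniformly in $\nu_j\ge1$.

*Proof of 3.* If (18) does not apply, then $\delta$ is attained at an endpoint of the uniform grid. In that case (6) and (19) give $D^+\le(\frac{1+\theta}2+O(\sqrt D))D$. Thus $D$ decreases geometrically, and $N=O(\log m)$.

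*The upper bound in 2.* If $\delta$ is attained at an interior point, (18) applies. If it is attained at an endpoint and $kD>1$, then (6) and (19) give $D^+\le(1-c)D$. There are $O(\log m)$ tests of these two kinds. We also set aside the tests with $k\le\log^2m$.

At each remaining test, $\delta=\delta_j$ for an endpoint, $kD\le1$, and $\Lambda=o(k)$. Lemma 7 and (19) give

$$\max_iT_i\le H_j-ckD^2 .$$

By (8), this test deletes at least one grid point near $z_j$. It also gives $D^+\le D-ckD^2$, so $1/D$ increases by at least $ck$. After $\lceil m^{1/3}\rceil$ such tests $D\le Cm^{-2/3}$, and only $O(m^{1/3})$ grid points remain near the endpoints. Hence there are only $O(m^{1/3})$ further tests of this kind, and $N=O(m^{1/3})$.

*The lower bound in 2.* Fix an extremal endpoint $z_j$ and write $H=H_j$. For suitable small $\gamma,\gamma'>0$ we prove by induction that

$$H\ge\gamma k^{-2}\quad\text{and}\quad k<N\qquad\text{at all tests with }k_1\le k\le\gamma'm^{1/3}.$$

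This holds at $k_1$ for small $\gamma$, by convergence to the continuous algorithm. Suppose that $k\le N$ and $H\ge\gamma k^{-2}$. Let $c_0$ be a small constant, independent of $\gamma$.

If $kH>c_0$, then $\delta_j\ge c/k$. Indeed, the mean in (19) can only decrease when it is restricted to the indices with $Hi/\nu_j\le c_0/k$, and the spacing $H/\nu_j\asymp1/m$ is small compared with $1/k$. By (6), $k<N$. All points of $U_j(\delta_j)$ pass the test, so $H^+\ge c/k-C/m\ge\gamma k^{-2}$.

If $kH\le c_0$, then $\delta_j\ge H/3$, and again $k<N$. By (6) and (8), all points of $U_j(2\delta_j-CH^{3/2})$ pass. Hence (19) gives

$$H^+\ge H-CkH^2-CH^{3/2}-C/m .$$

The right side increases with $H$ for $H\le c_0/k$. Therefore

$$H^+\ge\gamma k^{-2}-C\big(\gamma^2+\gamma^{3/2}+\gamma'^3\big)k^{-3}\ge\gamma(k^{-2}-k^{-3})\ge\gamma(k+l)^{-2},$$

provided that first $\gamma$ and then $\gamma'$ are chosen small. This completes the induction, and $N\ge\gamma'm^{1/3}$. ∎

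**5. Remarks on the Use of the Rule.**

A. Lemma 3 is false for $l=1$. Take $\theta=1$, $f=2x^2-1$ on $[-1,1]$, and $V$ spanned by $1$ and $x$. Then $Z=\{-1,0,1\}$ and $\lambda=(\frac14,\frac12,\frac14)$. Near $-1$ put all the mass at $-1$. Near each of $0$ and $1$, put three fifths of the mass at the extremal point and two fifths at a point where $t=\tau$. Choose the three total masses so that $b(w)=0$. This weight is $C\sqrt\tau$-regular.

By (6) and (8), the first test deletes the two auxiliary points. As $\tau\to0$, the remaining masses tend to $(5,6,3)/14$, and the next error tends to $2x^2+\frac29x-\frac{10}9$. In the limit $\sigma^2=20/21$ and $M=181/162$, while $|e(-1)|=2/3<\sigma^2/M$. An immediate second test therefore deletes an extremal point. By Lemma 1, a single ordinary step between the tests prevents this.

B. Let $X$ be a smooth compact domain in $d$ dimensions with the uniform weight and $C^3$ data. Suppose that (H1) holds, which is a real restriction when $d\ge2$. At an interior extremal point, $U_j(\tau)$ lies between two concentric ellipsoids with radii proportional to $\sqrt\tau(1\pm C\sqrt\tau)$. Hence $a_j=d/2$ and (H3) holds there. If all the extremal points are interior, the Rice–Usow rule thus converges geometrically for $d=1$, like $k^{-2}$ for $d=2$, and like $k^{-1}$ for $d\ge3$. Any $\theta<2/d$ restores geometric convergence at no extra cost per step.

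C. For the problems of Section 4, Theorems 1 and 3 suggest the threshold $\sigma(\sigma/M)^{1/2}$ in place of $\sigma^2/M$. On the interval, its limiting ratio per test is $3/4$ for the uniform weight with an extremal endpoint, and $1/2$ for the Tchebycheff weight.

D. The results are local and concern real approximation with exactly $n+1$ extremal points. They do not assert that tests may safely begin from an arbitrary weight. On a grid they follow the algorithm down to the level $m^{-2}$ of the discretization error, and make no claim beyond that level.
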